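# Early Stopping versus Ridge at Equal Norm: Why the Risk Curves Coincide, and When They Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

In simulations, gradient flow for least squares and ridge regression have almost the same Bayes risk once their expected squared norms are matched. Ali, Kolter and Tibshirani (2019) observed this and left its explanation open. We prove that, for every design and along the whole path, the gap between the two risks is of second order in the spread of the spectrum. The constant in our lower bound is optimal, and the one in our upper bound is within 3% of optimal. For isotropic random designs of any aspect ratio, the risk ratio is asymptotically at most $1+\mathrm{SNR}/6$. In the settings of the original experiments our bound is at most $1.093$, against the guarantee of $1.6862$ for the usual matching $t=1/\lambda$. We also find where the phenomenon ends. The worst-case ratio is exactly $1+2\lambda/\lambda_*$, where $\lambda_*$ is the optimal penalty, and even under-parameterized Gaussian designs reach a ratio of order $(\log\mathrm{SNR})^{3/2}$.

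## 1 Introduction

Early stopping and the ridge penalty are two basic ways to regularize least squares, and their similarity is a standard example of implicit regularization [9, 12, 15]. To compare them, one must decide which stopping time $t$ corresponds to which penalty $\lambda$. The usual choice is $t=1/\lambda$. For this choice, Ali, Kolter and Tibshirani [1] proved that the risk of gradient flow is at most $1.6862$ times that of ridge.

The same paper tried a second choice, which pairs estimators of equal expected squared $\ell_2$ norm. The two Bayes risk curves then became hard to tell apart. Over all of its experiments, the largest risk ratio was $1.0371$ at equal norm, against $1.4158$ at $t=1/\lambda$. Its concluding discussion names a theory of this tighter coupling as an important challenge.

The proof for $t=1/\lambda$ compares the estimators one eigendirection at a time. This fails at equal norm. The matching depends on the entire spectrum and has no closed form, and gradient flow shrinks more than ridge in some directions and less in others. Any explanation has to capture a cancellation between directions. We therefore ask:

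> *Why do gradient flow and ridge have nearly the same risk at equal norm, and for which problems is this true?*

### 1.1 Contributions and findings

We work in the Bayes model of [1], with risks normalized so that the zero estimator has risk one. For a design of full column rank, our main inequality says that, at every norm level,

$$
\mathsf R^{\rm gf}-\mathsf R^{\rm ridge}\le\frac13\left(\sqrt{\mathsf R_*/\mathsf R_*^{\rm orth}}-1\right).
$$

Here $\mathsf R_*$ is the risk of optimally tuned ridge, and $\mathsf R_*^{\rm orth}$ is the same quantity for an orthogonal design with the same Frobenius norm. Table 1 lists all the results.

**Table 1.** Results at equal norm. "Ratio" means $\mathsf R^{\rm gf}/\mathsf R^{\rm ridge}$.

| Result | Design | Statement | Optimality |
|---|---|---|---|
| Theorem 3.1 | any | two-sided second-order bound | lower constant exact, upper within 3% |
| Theorem 3.2 | any | ratio $\le1+2\lambda/\lambda_*$ | exact for every $\lambda/\lambda_*$ |
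| Theorem 3.2 | any | ratio $\ge5/6$ | within 5% |
| Corollaries 4.1, 4.2 | random | ratio $\le1+\mathrm{SNR}/6+o(1)$ | – |
| Proposition 4.3 | random, $p<n$ | largest ratio $\sim C(\log\mathrm{SNR})^{3/2}$ | exact $C$ |

- **Matching norms cancels the first-order gap.** The estimators coincide on orthogonal designs, and their risks separate only quadratically as the spectrum spreads. At $t=1/\lambda$ the risks differ even on orthogonal designs.
- **The bound accounts for the experiments.** It gives ratios between $1.006$ and $1.093$ in the settings of [1], assuming only a finite variance for the design entries.
- **The coupling is not universal.** At the optimal penalty the ratio can approach $3$. At high signal-to-noise ratio (SNR), matching norms is worse than $t=1/\lambda$ even for Gaussian designs.

Our bound does not reproduce the observed value $1.0371$ exactly. Its excess over one is about 2.5 times larger.

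**Notations.** We write $\int_+$ for an integral over $(0,\infty)$, and $a\sim b$ when $a/b\to1$. We set $D(x)=x+x^{-1}-2=(x-1)^2/x$ and $w(s)=1+1/s$.

### 1.2 Related work

**Comparing the two paths.** The closest work is [1]. Comparisons under a prescribed relation between $t$ and $\lambda$ have since been obtained for stochastic gradient flow [2], accelerated flows [11] and conjugate gradients [6]. General convex losses are treated in [8, 12]. Other papers compare the methods after tuning [10, 14]. We know of no earlier bound on the risk gap at equal norm.

**Exact risk and norm formulas.** Limiting risks are known for ridge [5], for gradient flow [1] and for general spectral filters [4]. The ridge risk is related to the ridge norm in [13]. These formulas describe one estimator at a time.

**Tools.** We take from [1] the representation of gradient flow as ridge with a direction-dependent penalty. We handle the norm constraint by a Lagrange multiplier and a pointwise bound, as is classical for moment problems [7]. The main new ingredient is the inequality between the two filters in Lemma A.2.

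## 2 Preliminaries

**Assumption 1** (Bayes linear model [1]). The design $X\in\mathbb R^{n\times p}$ is fixed and nonzero, and $y=X\beta+\varepsilon$. For some $r,\sigma>0$,
$$
\mathbb E\beta\beta^\top=\tfrac{r^2}{p}I,\qquad \mathbb E\varepsilon\varepsilon^\top=\sigma^2I,\qquad \mathbb E\beta\varepsilon^\top=0 .
$$

Let $\widehat\Sigma=X^\top X/n$ and $\mathrm{SNR}=r^2/\sigma^2$. Gradient flow started at zero and ridge regression are
$$
\hat\beta^{\rm gf}_t=\widehat\Sigma^{+}(I-e^{-t\widehat\Sigma})X^\top y/n,\qquad
\hat\beta^{\rm ridge}_\lambda=(\widehat\Sigma+\lambda I)^{-1}X^\top y/n .
$$
The risk of an estimator is $\mathsf R=\mathbb E\|\hat\beta-\beta\|_2^2/r^2$, and its norm is $\mathsf N=\mathbb E\|\hat\beta\|_2^2/r^2$.

Put $\lambda_*=\sigma^2p/(r^2n)$, $\ell=\lambda/\lambda_*$ and $\tau=t\lambda_*$. Let $\mu$ be the empirical distribution of the eigenvalues of $\widehat\Sigma/\lambda_*$. In a direction with eigenvalue $s$, the two estimators multiply the least squares coefficient by the filters
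$$
g(s)=1-e^{-\tau s},\qquad h(s)=\frac{s}{s+\ell}.
$$
In units of $r^2/p$, that coefficient has signal variance $1$ and noise variance $1/s$. Hence, for $f\in\{g,h\}$,
$$
\mathsf N(f)=\int_+wf^2\,d\mu,\qquad
\mathsf R(f)=\int\Big[(1-f)^2+\frac{f^2}{s}\Big]d\mu=1+\mathsf N(f)-2\int f\,d\mu, \tag{1}
$$
where $f^2/s=0$ at $s=0$. See [1] for these formulas, and [13, Appendix D] for the bias–variance decomposition of the ridge norm. Define
$$
\mathsf R_*=\int\frac{d\mu}{1+s},\qquad A=\int s\,d\mu=\frac{\mathbb E\|X\beta\|_2^2}{p\sigma^2}.
$$
Completing the square gives $\mathsf R(f)=\mathsf R_*+\int_+w(f-1/w)^2d\mu$. Thus both risks are at least $\mathsf R_*$, which ridge attains at $\lambda_*$. If the columns of $X$ have squared length $n$, then $A=\mathrm{SNR}\cdot n/p$.

Both norms increase continuously and strictly from $0$ to $\int_+w\,d\mu$, as functions of $t$ and $1/\lambda$ respectively. So each $t>0$ has exactly one $\lambda>0$ with $\mathsf N(g)=\mathsf N(h)$. We call $(t,\lambda)$ a **matched pair**, and write $\mathsf R^{\rm gf}=\mathsf R(g)$ and $\mathsf R^{\rm ridge}=\mathsf R(h)$.

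Theorems 3.1 and 3.2 use only (1). We prove them for every probability measure $\mu$ on $[0,\infty)$ with finite positive mean, so they also cover averages over $X$ and limiting spectra. They further cover risk and norm measured in the same seminorm $\|\cdot\|_W$ with $W\widehat\Sigma\ne0$, such as a prediction norm. In that case $\mu$ gives weight $e_i^\top We_i/\mathrm{Tr}\,W$ to the eigenvalue with eigenvector $e_i$.

## 3 Risk comparison under norm matching

We measure the spread of a positive function $\phi$ over the nonzero spectrum by
$$
J(\phi)=\Big(\int_+\phi\,d\mu\int_+\frac{d\mu}{\phi}\Big)^{1/2}-\int_+d\mu
=\frac12\inf_{a>0}\int_+D(\phi/a)\,d\mu. \tag{2}
$$
It is nonnegative, and vanishes exactly when $\phi$ is constant on the nonzero spectrum. The next two theorems are proved in Appendix B.

**Theorem 3.1** (Second-order coupling). *Every matched pair satisfies*
$$
-2\,J(1+1/s)\ \le\ \mathsf R^{\rm gf}-\mathsf R^{\rm ridge}\ \le\ \tfrac13\,J(1+s).
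$$

**Remark.** For full column rank, $J(1+s)=\sqrt{(1+A)\mathsf R_*}-1$. Since $\mathsf R_*^{\rm orth}=1/(1+A)$, this is the inequality of Section 1.1. If the nonzero eigenvalues lie within a factor $\kappa$ of each other, Kantorovich's inequality bounds both spreads by $(\sqrt\kappa-1)^2/(2\sqrt\kappa)$. The gap is then $O((\kappa-1)^2)$, uniformly over the path and the SNR.

The second theorem needs no information about the spread.

**Theorem 3.2** (Bounds for arbitrary spectra). *Every matched pair satisfies*
$$
\frac56\ \le\ \frac{\mathsf R^{\rm gf}}{\mathsf R^{\rm ridge}}\ \le\ 1+\min\Big\{\frac A6,\ \sqrt A,\ \frac{2\lambda}{\lambda_*}\Big\}.
$$
*If $\lambda\ge\lambda_*$, then also $\mathsf R^{\rm gf}-\mathsf R^{\rm ridge}\ge\mathbb E\|\hat\beta^{\rm gf}_t-\hat\beta^{\rm ridge}_\lambda\|_2^2/r^2$.*

**Remark.** For $\lambda\geq\lambda_*$, ridge is therefore never worse, and Theorem 3.1 also bounds the distance between the two estimators. Both theorems extend to gradient descent with any step sizes in $(0,1/\|\widehat\Sigma\|_{\rm op})$, with $1/3$ replaced by $2$ and $A/6$ by $A$ (Appendix B.3).

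These bounds leave little room for improvement. The examples are in Appendix C.

**Proposition 3.3** (Optimality). *Over all designs and matched pairs:*

1. *In Theorem 3.1, the constant $2$ cannot be decreased, and $1/3$ cannot be replaced by $0.324$.*
2. *For each value of $\lambda/\lambda_*$, the supremum of $\mathsf R^{\rm gf}/\mathsf R^{\rm ridge}$ equals $1+2\lambda/\lambda_*$.*
3. *There are designs with $A\to\infty$ and $\mathsf R^{\rm gf}/\mathsf R^{\rm ridge}\sim\sqrt A$.*
4. *The infimum of $\mathsf R^{\rm gf}/\mathsf R^{\rm ridge}$ is at most $86/99<0.87$.*

## 4 Characterization of the risk curves for random designs

We now apply Theorem 3.1 to the designs used in [1]. Proofs are in Appendix D.

### 4.1 Moderate signal-to-noise ratio

As $n/p$ grows, $A$ increases but the spectrum concentrates. These effects cancel, leaving a bound that does not depend on $n$.

**Corollary 4.1** (Finite samples). *Let $X$ have i.i.d. standard Gaussian entries, independent of the centered noise. Fix any $\beta$ with $\|\beta\|_2=r$, and average the risk and norm over $X$ and $\varepsilon$. For all $n$, $p$ and all matched pairs,*
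$$
\frac{\mathsf R^{\rm gf}}{\mathsf R^{\rm ridge}}\le1+\Big(1+\frac1p\Big)\frac{\mathrm{SNR}}6 .
$$

**Assumption 2** (Proportional random design). The design is $X=Z\Sigma^{1/2}$, where $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ and $\rho\in[0,1)$. The entries of $Z$ are i.i.d. from a fixed law with mean zero and variance one. The values $r,\sigma,\rho$ are fixed, and $p/n\to\gamma\in(0,\infty)$. Assumption 1 holds conditionally on $X$, and risks and norms are conditional on $X$.

Set $\eta=(1-\rho)\,\mathrm{SNR}$, $z=\gamma/\eta$ and $\pi_0=(1-1/\gamma)_+$. Define
$$
R=\frac{\sqrt{(1-\gamma+z)^2+4\gamma z}-(1-\gamma+z)}{2\gamma},\qquad
J_\infty=\sqrt{(1-\pi_0+1/z)(R-\pi_0)}-(1-\pi_0).
$$

**Corollary 4.2** (Proportional limit). *Under Assumption 2,*
$$
\sup_{t>0}\frac{\mathsf R^{\rm gf}}{\mathsf R^{\rm ridge}}\le1+\frac{J_\infty}{3R}+o_{\mathbb P}(1),
\qquad\text{and}\qquad \frac{J_\infty}{3R}\le\frac\eta6 .
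$$
*For each fixed $t$, the ratio of the prediction risks $\mathbb E\|\hat\beta-\beta\|_\Sigma^2$ of the same matched pair obeys the same bound.*

**Remark.** The experiments in [1] have $\mathrm{SNR}=1$, $\gamma\in\{1/2,2\}$ and $\rho\in\{0,1/2\}$. Table 2 evaluates the bound there.

**Table 2.** The value of $1+J_\infty/(3R)$ at $\mathrm{SNR}=1$, rounded up.

| | $\rho=0$ | $\rho=1/2$ |
|---|---|---|
| $\gamma=2$ | $1.013$ | $1.006$ |
| $\gamma=1/2$ | $1.093$ | $1.036$ |

### 4.2 High signal-to-noise ratio

The dependence on the SNR cannot be removed.

**Proposition 4.3** (Breakdown of the coupling). *Fix $\gamma\in(0,1)$, and take $\mu$ in (1) to be the limiting spectral measure under Assumption 2. As $\eta\to\infty$,*
$$
\sup_{t>0}\frac{\mathsf R^{\rm gf}}{\mathsf R^{\rm ridge}}\sim\frac{\sqrt\pi}{4}\,\gamma^{3/4}(1+\sqrt\gamma)\,(\log\eta)^{3/2}.
$$

**Remark.** With little noise and late in the path, the norm essentially fixes $\int(1-f)\,d\mu$, while the squared bias is $\int(1-f)^2d\mu$. Ridge spreads the residual $1-f$ over the spectrum. Gradient flow concentrates it at the lower edge, which costs more.

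## 5 Conclusion and future work

The close agreement of gradient flow and ridge at equal norm comes from a second-order cancellation across eigendirections. The remaining gap is small when the spectral spread and the SNR are moderate, as in the experiments of [1]. Without such conditions, gradient flow can be arbitrarily worse than ridge, while ridge is never worse by more than a factor $6/5$.

We have not determined the exact constants in place of $1/3$ and $5/6$. We also do not treat prediction risk for a general covariance when the matching uses the Euclidean norm, or losses other than the square loss.

## References

[1] A. Ali, J. Z. Kolter, R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. AISTATS, 2019. arXiv:1810.10082.

[2] A. Ali, E. Dobriban, R. J. Tibshirani. The implicit regularization of stochastic gradient flow for least squares. ICML, 2020.

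[3] Z. Bai, J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[4] C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.

[5] E. Dobriban, S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. *Annals of Statistics*, 2018.

[6] L. Hucker, M. Reiß, T. Stark. Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542, 2025.

[7] S. Karlin, W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[8] S. Paik, K. Zhou, M. Telgarsky, R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.

[9] G. Raskutti, M. J. Wainwright, B. Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. *JMLR*, 2014.

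[10] D. Richards, E. Dobriban, P. Rebeschini. Comparing classes of estimators: when does gradient descent beat ridge regression in linear models? arXiv:2108.11872, 2021.

[11] Y. Sheng, A. Ali. Accelerated gradient flow: risk, stability, and implicit regularization. arXiv:2201.08311, 2022.

[12] A. Suggala, A. Prasad, P. Ravikumar. Connecting optimization and regularization paths. NeurIPS, 2018.

[13] Y. Wang, Y. Chen, L. Rosasco, F. Liu. The $\varphi$ curve: the shape of generalization through the lens of norm-based capacity control. NeurIPS, 2025.

[14] J. Wu, P. L. Bartlett, J. D. Lee, S. M. Kakade, B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv preprint, 2025.

[15] Y. Yao, L. Rosasco, A. Caponnetto. On early stopping in gradient descent learning. *Constructive Approximation*, 2007.

## Appendix A. Two lemmas on matched filters

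Fix a matched pair and let $\Delta=\mathsf R^{\rm gf}-\mathsf R^{\rm ridge}$. For $s>0$ define
$$
\zeta=h-g,\qquad S=\frac{g+h}{s},\qquad u=w(g+h),\qquad v=wh=\frac{1+s}{s+\ell}.
$$
We will use the identities
$$
u=(1+s)S=g+h+S=2v-w\zeta,\qquad (1+s)(1-h)=\ell v .
$$
The function $S$ is decreasing, because $g/s$ and $h/s$ are.

**Lemma A.1.** *There is $s_0>0$ such that $\zeta(s)$ has the sign of $s_0-s$. Moreover, for every $m>0$,*
$$
\Delta=\int_+\psi_m\,d\mu,\qquad\text{where }\ \psi_m=2\zeta\,(1-u/m). \tag{3}
$$

*Proof.* Equality of the norms means $\int_+\zeta u\,d\mu=0$. By (1), it also gives $\Delta=2\int_+\zeta\,d\mu$. Together these prove (3).

Next, $g(s)=s/(s+\Lambda(s))$ with $\Lambda(s)=s/(e^{\tau s}-1)$, which is continuous and strictly decreasing. So $\zeta$ has the sign of $\Lambda-\ell$. Since $u>0$ and $\int_+\zeta u\,d\mu=0$, the function $\Lambda-\ell$ has a zero $s_0$. ∎

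**Lemma A.2.** *For every $s>0$, the number $3\zeta(s)$ lies between $0$ and $S(s)/S(s_0)-1$.*

*Proof.* Put $y=\tau s$, $y_0=\tau s_0$, $k=\tau\ell$ and $c=y_0+k$. The crossing condition is $k=y_0/(e^{y_0}-1)$, a decreasing bijection from $y_0\in(0,\infty)$ to $k\in(0,1)$. We regard $c$ as a function of $k$. We have $g=1-e^{-y}$, $h=y/(y+k)$ and $S(s)/S(s_0)=c(g+h)/(2y)$.

Fix $y$ and define
$$
F(k)=(y+k)\Big[1+3\zeta-\frac{S(s)}{S(s_0)}\Big]
=(y+k)(1-3g)+3y-\frac c2-\frac{g}{2y}\,c\,(y+k).
$$
Let $k_y=y/(e^y-1)$, which corresponds to $s=s_0$. Then $F(k_y)=0$. By the sign of $\zeta$, we must show that $F\ge0$ for $k>k_y$ and $F\le0$ for $k<k_y$. Both follow if $F$ is concave and $F(1^-)\ge0$.

**Step 1: concavity.** We compute
$$
F''=-\frac g{2y}\Big[\Big(\frac yg+y+k\Big)c''+2c'\Big].
$$
Differentiating the relation $c-\log c=k-\log k$ gives
$$
c'=-\frac{c(1-k)}{k(c-1)},\qquad c''=\frac{c\,[(c-1)^2-(1-k)^2]}{k^2(c-1)^3}.
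$$
Let $x=y_0/2$ and $d=x\coth x-1>0$. Then $c-1=x+d$ and $1-k=x-d$, so $c''>0$. Since $y/g\ge1$, it suffices to prove $(1+k)c''+2c'\ge0$. This is equivalent to
$$
k(x^2-d^2)(x+d)\le2(1+k)xd. \tag{4}
$$

We first show $x^2-d^2\le3d$. As $x^2-d^2=2d+1-x^2/\sinh^2x$, this is the known Wilker-type inequality $x^2/\sinh^2x+x\coth x\ge2$. It follows from
$$
x^2+x\sinh x\cosh x-2\sinh^2x=\sum_{j\ge2}\Big(\frac j2-1\Big)\frac{(2x)^{2j}}{(2j)!}\ge0 .
$$
Also $d=\sum_{j\ge1}2x^2/(x^2+\pi^2j^2)\le x^2/3$, and $k=2x/(e^{2x}-1)\le1/(1+x)$. The left side of (4) is therefore at most
$$
3kd(x+d)\le kxd\,(3+x)\le(2k+1)xd .
$$
This proves (4).

**Step 2: the endpoint.** As $k\to1$ we have $c\to1$, and
$$
2yF(1^-)=e^{-y}(1+7y+6y^2)-(1+6y-2y^2).
$$
So we need $(1+6y-2y^2)e^y\le1+7y+6y^2$. The left side equals $\sum_{j\geq0}(1+8j-2j^2)y^j/j!$, whose terms are negative for $j\ge5$. After dropping those with $j\ge7$, it suffices to show
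$$
840y+30y^2-54y^3-23y^4\le1080 .
$$
We have $y^4\ge6y^2-9$. We also have $y^3\ge9y-6\sqrt3\ge9y-10.5$, because $(y-\sqrt3)^2(y+2\sqrt3)\ge0$. The left side is thus at most
$$
774+354y-108y^2\le774+354^2/432<1065.\qquad∎
$$

## Appendix B. Proofs of the risk comparisons

Each bound follows from (3) with a suitable multiplier $m$.

### B.1 Proof of Theorem 3.1

**Upper bound.** Fix $a>0$ and take $m=aS(s_0)$. Write $x=(1+s)/a$ and $\omega=S(s)/S(s_0)$, so that $u/m=\omega x$. By Lemma A.2, $\zeta=\theta(\omega-1)/3$ for some $\theta=\theta(s)\in[0,1]$. The maximum of $(\omega-1)(1-\omega x)$ over real $\omega$ is $D(x)/4$. Hence
$$
\psi_m=\tfrac23\,\theta\,(\omega-1)(1-\omega x)\le\tfrac16\,D\Big(\frac{1+s}{a}\Big). \tag{5}
$$
The right side no longer involves $t$, $\lambda$ or $s_0$. Integrating and minimizing over $a$ with (2) gives $\Delta\le J(1+s)/3$.

**Lower bound.** Let $h_0=h(s_0)$. Fix $a>0$, take $m=2ah_0$, and write $x=w/a$. Then
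$$
\psi_m=\frac{x}{h_0}\Big[(g-h_0/x)^2-(h-h_0/x)^2\Big].
$$
Since $h$ is increasing, Lemma A.1 shows that $h(s)$ lies between $g(s)$ and $h_0$. By convexity,
$$
(h-h_0/x)^2\le\max\{(g-h_0/x)^2,\ h_0^2(1-1/x)^2\}.
$$
Therefore $\psi_m\ge-h_0D(x)\ge-D(w/a)$. Integrating and using (2) gives $\Delta\ge-2J(w)$. ∎

### B.2 Proof of Theorem 3.2

**The bound $A/6$.** Use (5) with $a=1+A$, and extend the integral to $[0,\infty)$. Since $\mathsf R_*\le1$,
$$
\Delta\le\frac{(1+A)\mathsf R_*-1}{6}\le\frac A6\,\mathsf R_*\le\frac A6\,\mathsf R^{\rm ridge}. \tag{6}
$$

**The bounds $2\ell$ and $\sqrt A$.** Take $m=1+S(s_0)$. Both $\zeta$ and $S-S(s_0)$ have the sign of $s_0-s$, so
$$
\psi_m=\frac{2\zeta}m\big(1-g-h+S(s_0)-S\big)\le\frac2m\big[h(1-h)-g(1-g)\big]\le\frac{2h(1-h)}m. \tag{7}
$$
Wherever $\psi_m>0$, we have $v\le m$. Indeed, for $s<s_0$ positivity forces $u<m$, and $v\le u$. For $s>s_0$ we have $v=h+h/s\le1+S(s_0)$. Since $1-h=\ell v/(1+s)$, (7) gives $\psi_m\le2\ell/(1+s)$ everywhere. Hence $\Delta\le2\ell\,\mathsf R_*\le2\ell\,\mathsf R^{\rm ridge}$.

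Next, use $m\ge1$ in (7), together with $2\ell\le\ell^2/\sqrt A+\sqrt A$:
$$
\Delta\le\int\frac{2\ell s}{(s+\ell)^2}d\mu
\le\int\frac{\ell^2s/\sqrt A+\sqrt A\,s}{(s+\ell)^2}d\mu
\le\sqrt A\int\frac{\ell^2+s}{(s+\ell)^2}d\mu=\sqrt A\,\mathsf R^{\rm ridge}.
$$
The last inequality is Chebyshev's association inequality, $\int s(s+\ell)^{-2}d\mu\le A\int(s+\ell)^{-2}d\mu$.

**Lower bound for $\ell\ge1$.** Here $v$ is nondecreasing and at most one. With $m=2v(s_0)$,
$$
\psi_m=\frac{w\zeta^2+2\zeta\,(v(s_0)-v)}{v(s_0)}\ge w\zeta^2 .
$$
Thus $\Delta\ge\int_+w\zeta^2d\mu=\mathbb E\|\hat\beta^{\rm gf}_t-\hat\beta^{\rm ridge}_\lambda\|_2^2/r^2$.

**Lower bound for $\ell<1$.** Here $v\ge1$. Take $m=2/b$, where
$$
b=\tfrac52\ell\ \text{ if }\ell\le\tfrac15,\qquad b=1-\tfrac1{10\ell}\ \text{ if }\ell>\tfrac15 .
$$
We claim that $-(1+s)\psi_m\le1/5$ for all $s>0$. This gives $\mathsf R^{\rm ridge}\le\mathsf R^{\rm gf}+\mathsf R_*/5\le\frac65\mathsf R^{\rm gf}$, as required.

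*Case $g\ge h$.* Then $u\ge2v$ and $g-h\le1-h$, so
$$
-(1+s)\psi_m=(1+s)(g-h)(2-bu)\le2\ell\,v(1-bv)_+ .
$$
If $\ell\le1/5$, this is at most $2\ell/(4b)=1/5$. If $\ell>1/5$, then $b\ge1/2$, so $v(1-bv)$ decreases on $v\ge1$. The expression is then at most $2\ell(1-b)=1/5$.

*Case $g<h$.* Then $-\psi_m=2(bv-1)\zeta-bw\zeta^2\le(bv-1)_+^2/(bw)$. With $\alpha=b-\ell$ and $\bar b=1-b>0$, this reads
$$
-(1+s)\psi_m\le\frac{s\,(\alpha-\bar bs)_+^2}{b\,(s+\ell)^2}.
$$
We may assume $\alpha>0$. Use $(\alpha-\bar bs)_+\le\alpha^2/(\alpha+\bar bs)$ and
$$
(s+\ell)^2(\alpha+\bar bs)^2\ge\big(\alpha\ell+(\alpha+\bar b\ell)s\big)^2\ge4\alpha\ell(\alpha+\bar b\ell)s
$$
to obtain
$$
-(1+s)\psi_m\le\frac14\cdot\frac\alpha\ell\cdot\frac\alpha b\cdot\frac{\alpha}{\alpha+\bar b\ell}.
$$
Since $\frac52\ell+\frac1{10\ell}\ge1$, we always have $b\le\frac52\ell$. Hence $\alpha/\ell\le3/2$ and $\alpha/b\le3/5$.

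We also have $\alpha\le4\bar b\ell$. For $\ell\le1/5$ this holds because $\bar b\ge1/2$. For $\ell>1/5$ it holds because $\bar b\ell=1/10$ and $\alpha\le1-2/\sqrt{10}<2/5$. The product is therefore at most $\frac14\cdot\frac32\cdot\frac35\cdot\frac45<\frac15$. ∎

### B.3 Gradient descent

After one or more steps, gradient descent has filter $g=1-P$, where $P(s)=\prod_j(1-\delta_js)$ and the $\delta_j$ are the step sizes times $\lambda_*$. Between zero and the largest eigenvalue, $P$ is positive and convex, and $1/P$ is strictly convex. So on that range $0<g<1$, the function $G=g/s$ is nonincreasing, and $\Lambda=s/(1/P-1)$ is strictly decreasing.

Apart from Lemma A.2, the proofs above use only these properties. To replace that lemma, let $H=h/s$ and $H_0=H(s_0)=G(s_0)$, so that $\omega=(G+H)/(2H_0)$.

- For $s>s_0$, we have $|\zeta|=g(1-H/G)\le1-H/H_0\le2(1-\omega)$.
- For $s<s_0$, we have $\zeta=h(1-G/H)\le H/H_0-1\le2(\omega-1)$.

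Thus Lemma A.2 holds with $\zeta/2$ in place of $3\zeta$. This multiplies the bounds (5) and (6) by six.

## Appendix C. Proof of Proposition 3.3

All the examples are measures with two atoms $s_1,s_2>0$. Those with rational weights come from diagonal designs. The others are limits of these, since the matching and the risks depend continuously on the weights.

**Part 1.** Fix $\tau$ and let $\mu=(1-\epsilon)\delta_{s_1}+\epsilon\delta_{s_2}$. As $\epsilon\to0$, the matched $\ell$ tends to $\Lambda(s_1)$, and $J(\phi)\sim\frac\epsilon2D(\phi(s_2)/\phi(s_1))$. Taking $m=u(s_1)$ in (3) gives
$$
\lim_{\epsilon\to0}\frac{\Delta}{J(\phi)}=\frac{4\zeta(s_2)\,\big(1-u(s_2)/u(s_1)\big)}{D(\phi(s_2)/\phi(s_1))},\qquad\text{evaluated at }\ell=\Lambda(s_1). \tag{8}
$$

For $\phi=w$, take $s_2=1$ and $\tau=\log2$, and let $s_1\to\infty$. Then $\ell\to0$, $\zeta(s_2)\to1/2$, $u(s_2)\to3$ and $u(s_1)\to2$. The denominator tends to $1/2$, so (8) tends to $-2$.

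For $\phi=1+s$, take $\tau=3/(2s_2)$ and let $s_1\to0$. Then $\ell\to1/\tau$, $h(s_2)\to3/5$ and $u(s_1)\to3/s_2$. Now letting $s_2\to\infty$, (8) tends to
$$
\tfrac43\big[(1-e^{-3/2})^2-\tfrac9{25}\big]>0.324 .
$$

**Parts 2 and 4.** Let $q=w(h^2-g^2)$. If $q(s_1)>0>q(s_2)$, then weights proportional to $|q(s_2)|$ at $s_1$ and $q(s_1)$ at $s_2$ make the norms equal.

Fix $\ell$ and $s_1$, put $s_2=\tau^{-2}$, and let $\tau\to0$. Then $g(s_1)\to0$, so $q(s_1)\to q_1:=w(s_1)h(s_1)^2$. Also $q(s_2)\sim-2\ell/s_2$, and both risk integrands at $s_2$ are asymptotic to $1/s_2$. Therefore
$$
\frac{\mathsf R^{\rm gf}}{\mathsf R^{\rm ridge}}\to\frac{2\ell+q_1}{2\ell(\ell^2+s_1)/(s_1+\ell)^2+q_1}.
$$
As $s_1\to\infty$ this tends to $1+2\ell$, which matches Theorem 3.2. At $\ell=3/20$ and $s_1=1/20$ it equals $86/99$.

**Part 3.** Choose the weights in the same way, with $s_2=B$, $s_1=B^{4/5}$, $\ell=B^{1/2}$, $\tau=B^{-9/10}$ and $B\to\infty$. Then $q(s_1)\to1$ and $q(s_2)\sim-2B^{-1/2}$, so the mass at $s_1$ is asymptotic to $2B^{-1/2}$. It follows that $A\sim B$, $\mathsf R^{\rm gf}\sim2B^{-1/2}$ and $\mathsf R^{\rm ridge}\sim2/B$. ∎

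## Appendix D. Proofs for random designs

### D.1 Proof of Corollary 4.1

By rotation invariance, (1) holds with $\mu$ the expected spectral distribution, and $A=1/\lambda_*$. Let $M=(\widehat\Sigma+\lambda_*I)^{-1}$. Gaussian integration by parts in each row of $X$ gives
$$
\mathbb E\,\mathrm{Tr}(\widehat\Sigma M)=\mathbb E\Big[\mathrm{Tr}\,M-\frac{\mathrm{Tr}(\widehat\Sigma M)\,\mathrm{Tr}\,M+\mathrm{Tr}(\widehat\Sigma M^2)}n\Big]\ge\Big(1-\frac{p+1}n\Big)\mathbb E\,\mathrm{Tr}\,M,
$$
where we used $\widehat\Sigma M\preceq I$. The left side equals $p(1-\mathsf R_*)$, and $\mathbb E\,\mathrm{Tr}\,M=pA\mathsf R_*$. Hence
$$
(1+A)\mathsf R_*-1\le\frac{p+1}nA\,\mathsf R_*=\Big(1+\frac1p\Big)\mathrm{SNR}\cdot\mathsf R_* .
$$
The first inequality in (6) completes the proof. ∎

### D.2 Proof of Corollary 4.2

We use the Marchenko–Pastur theorem [3, Chapter 3]. With $Z$ taken from an infinite i.i.d. array, the spectral distribution of $Z^\top Z/n$ almost surely converges weakly to a law $\nu$. This law has mass $\pi_0$ at zero and density
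$$
\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi\gamma x}\quad\text{on }[x_-,x_+],\qquad x_\pm=(1\pm\sqrt\gamma)^2 .
$$
Its mean is one, and $\int z/(x+z)\,d\nu=R$, the positive root of $\gamma R^2+(1-\gamma+z)R=z$. For $\gamma<1$, its first two inverse moments are $(1-\gamma)^{-1}$ and $(1-\gamma)^{-3}$.

Write $\mu_n$ for the measure of Section 2. The matrix $X-\sqrt{1-\rho}\,Z$ has rank at most one. By interlacing, $\mu_n$ converges weakly to the law $\mu$ of $x/z$ under $\nu$. Thus $\mathsf R_*\to R$, and $J(1+s)$ computed under $\mu$ equals $J_\infty$. Taking $a=1+1/z$ in (2) and using the equation for $R$,
$$
2J_\infty\le(1+1/z)R-1=\eta R(1-R).
$$
This gives $J_\infty/(3R)\le\eta/6$.

**Uniformity over the path.** The measure $\mu_n$ may have outliers, so we truncate (5). Let $a\ge1$ attain the infimum in (2) for $\mu$ and $\phi=1+s$, and take $m=aS(s_0)$. For $s<s_0$ we have $\psi_m\le2$. For $s>s_0$ we have $u/m\le1+s$, so
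$$
\psi_m\le2(1-h)(1+s)\le2\max\{1,\ell\}.
$$
Fix $K\ge1$. Every matched pair with $\ell\le K$ therefore satisfies
$$
\Delta\le\int_+\min\Big\{\tfrac16D\Big(\frac{1+s}a\Big),\,2K\Big\}d\mu_n .
$$
The integrand is nonnegative, bounded and continuous on $[0,\infty)$, and $\mu_n(\{0\})\ge(1-n/p)_+\to\mu(\{0\})$. So the upper limit of the right side is at most $J_\infty/3$.

Every matched pair with $\ell>K$ satisfies $\Delta\le2\int s/(s+K)\,d\mu_n$. The limit of this bound tends to zero as $K\to\infty$. Dividing by $\mathsf R^{\rm ridge}\ge\mathsf R_*\to R$ proves the uniform bound.

**Prediction risk.** Assume $\rho>0$, since otherwise the two notions of risk agree. Let $e=\mathbf 1/\sqrt p$, and let $\mu_e$ be the spectral measure of $\widehat\Sigma/\lambda_*$ at $e$. The prediction risk divided by $r^2$ is
$$
(1-\rho)\mathsf R(f)+\rho\int\big[(1-f)^2+f^2/s\big]d\mu_e .
$$
For fixed $t$, the matched $\ell$ converges to a positive limit, by weak convergence and strict monotonicity of the norm. The two integrands are then bounded and vanish at infinity, uniformly in $n$. It suffices to show that $\mu_e([0,K])\to0$ in probability for each $K$.

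We have $X=\sqrt{1-\rho}\,Z+c_p(Ze)e^\top$ with $c_p\sim\sqrt{\rho p}$. Any unit vector $\xi$ in the spectral subspace of $[0,K]$ satisfies
$$
c_p\,|e^\top\xi|\,\|Ze\|_2\le\sqrt{nK\lambda_*}+\|Z\|_{\rm op}.
$$
The spectral distributions of $Z^\top Z/n$ converge weakly, and their means converge to the mean of $\nu$. They are thus uniformly integrable, which gives $\|Z\|_{\rm op}=o(\sqrt{np})$. The central limit theorem, applied to the independent entries of $Ze$, gives $\|Ze\|_2^2\ge n/8$ with probability tending to one. Hence $\mu_e([0,K])=\sup_\xi|e^\top\xi|^2\to0$ in probability. ∎

### D.3 Proof of Proposition 4.3

We work in the variable $x=zs$, which has law $\nu$. After rescaling $t$ and $\lambda$, the filters are $g=1-e^{-tx}$ and $h=x/(x+\lambda)$, and
$$
\mathsf R(f)=\int\big[(1-f)^2+zf^2/x\big]d\nu,\qquad \mathsf N(f)=\int f^2(1+z/x)\,d\nu .
$$
Let $z=\gamma/\eta\to0$, and let $t$ vary arbitrarily with $z$. By passing to subsequences, we may assume that $t$ is bounded or tends to infinity.

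If $t$ is bounded, the common norm $\mathsf N$ is eventually below a constant smaller than one. By (1) and Cauchy–Schwarz, $\mathsf R^{\rm ridge}\ge(1-\sqrt{\mathsf N})^2$ and $\mathsf R^{\rm gf}\le2$. So the ratio is bounded.

If $t\to\infty$, let $L(t)=\int e^{-tx}d\nu$. The matching condition is
$$
\int(1-g^2)(1+z/x)\,d\nu=\int(1-h^2)(1+z/x)\,d\nu .
$$
The left side is asymptotic to $2L(t)\to0$. Hence $\lambda\to0$, and the right side is asymptotic to $2\lambda/(1-\gamma)$. Thus $\lambda\sim(1-\gamma)L(t)$, and the inverse moments of $\nu$ give
$$
\frac{\mathsf R^{\rm gf}}{\mathsf R^{\rm ridge}}\sim\frac{(1-\gamma)L(2t)+z}{L(t)^2+z}. \tag{9}
$$
The square-root edge of the density gives, by Laplace's method, $L(t)\sim t^{-3/2}e^{-tx_-}/(2\sqrt\pi\,\gamma^{3/4}x_-)$. Therefore
$$
Q(t):=\frac{(1-\gamma)L(2t)}{L(t)^2}\sim2\sqrt\pi\,(1-\gamma)\,\gamma^{3/4}x_-\,(t/2)^{3/2}.
$$

Set $T=\log(1/z)/(2x_-)$.

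- If $t\ge T$, then $L(2t)\le z$, so (9) is at most $2+o(1)$.
- If $t\le T$, then (9) is at most $(1+o(1))\max\{1,Q(t)\}\le(1+o(1))Q(T)$.
- If $t=(1-\epsilon)T$ for fixed $\epsilon\in(0,1)$, then $z=o(L(t)^2)$, so (9) is asymptotic to $(1-\epsilon)^{3/2}Q(T)$.

The supremum over $t$ is therefore asymptotic to $Q(T)$. Substituting $x_-=(1-\sqrt\gamma)^2$ and $\log(1/z)\sim\log\eta$ gives the stated formula. ∎
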